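\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\dom}{dom}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\C}{\mathcal C}
\newcommand{\D}{\mathcal D}
\newcommand{\E}{\mathcal E}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\wto}{\rightharpoonup}

\title{Formulas for generalized differentials with respect to a set:\\ exact conditions on the reference sets and applications}
\author{Claude}
\date{Autonomous unpublished manuscript}

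\begin{document}
\maketitle

\begin{abstract}
We prove an intersection rule for limiting normal cones with respect to finitely many reference sets in a reflexive Banach space. The reference sets are subsmooth, and they need be neither convex nor equal. A single metric inequality replaces both qualification conditions of Thinh, Qin and Yao. The rule contains a correction term which depends only on the reference sets, and we determine exactly when this term can be omitted. For convex reference sets, this happens if and only if they all equal one nonexpansive retract of the space. Hence the uncorrected calculus holds for order intervals in $L^p$, $1<p<\infty$, while it holds for every closed convex set only in Hilbert spaces and in dimension at most two. These results address two problems raised by Mordukhovich, Wu and Yang. We also derive sum and chain rules for coderivatives and optimality conditions for problems with equilibrium constraints, and give examples.
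\end{abstract}

\section{Introduction and Preliminaries}

At a boundary point of a constraint set, the normals to that set can hide the information carried by the usual limiting constructions \cite{Mor06}. The directional calculus \cite{BGO} and the projectional coderivative \cite{MLYY,YMLY} are two ways around this difficulty. A third is to keep only those normals which are tangent to the constraint set. Qin, Thinh and Yao \cite{QTY} defined generalized differentials with respect to a convex set in this way. In Euclidean spaces their normal cone is a restricted normal cone in the sense of Bauschke, Luke, Phan and Wang \cite{BLPW}. Its calculus was developed by Thinh, Qin and Yao \cite{TQY}, whose central result is the inclusion
\begin{equation}\label{old}
N_{\C_1\cap\C_2}(\bar x,\Omega_1\cap\Omega_2)\subset N_{\C_1}(\bar x,\Omega_1)+N_{\C_2}(\bar x,\Omega_2)
\end{equation}
for closed convex sets $\C_1,\C_2\subset\R^n$. They assume a limiting qualification condition, and also that $\{\Omega_1,\Omega_2\}$ are \emph{normal-densed} in $\{\C_1,\C_2\}$. The second assumption asks that certain sums of ordinary normals can be rewritten as sums of normals with respect to $\C_1$ and $\C_2$. It is therefore close to the conclusion, and it is hard to check.

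Independently, Mordukhovich, Wu and Yang \cite{MWY1,MWY2} introduced such coderivatives in Banach spaces by means of the duality mapping. For one convex reference set in the Hilbert space setting, they obtained a fuzzy intersection rule and a pointbased sum rule from a relative extremal principle. In \cite[Section~7]{MWY2} they list two problems for future work: to relax the convexity of the reference set, and to relax the Hilbert space requirement in these two rules. Sums of functions relative to a convex set, with one Lipschitz summand, are studied in \cite{TCQ}.

Our aim is to find out for which reference sets the calculus is valid. As in \cite{TQY}, we apply it to the problem
\begin{equation}\label{mpec}\tag{MPEC}
\min f(x)\quad\text{subject to}\quad 0\in G(x),\quad x\in\C_1\cap\C_2 .
\end{equation}
The results are as follows.
\begin{itemize}
\item Under a metric qualification condition alone, Theorem~\ref{main} gives
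\[
N_{\C}\Big(\bar x,\bigcap_{i=1}^m\Omega_i\Big)\subset\sum_{i=1}^mN_{\C_i}(\bar x,\Omega_i)+N_{\D}(\bar x,\C),\qquad \C=\bigcap_{i=1}^m\C_i .
\]
The space is reflexive, the sets $\C_i$ are $J$-subsmooth, and $\D$ is any admissible set containing them (Definition~\ref{adm}). The last term vanishes if $\C_1=\dots=\C_m=\D$. The qualification condition is implied by the hypotheses of \cite{TQY}.
\item Theorem~\ref{char} characterizes the $J$-subsmooth reference sets for which the intersection rule, the fuzzy intersection rule and the sum rule hold without a correction term. The sets must coincide near their intersection, and the duality mapping must carry their tangent cones there to convex cones. For convex sets this settles the second problem of \cite{MWY2}. For the calculus rules, it also gives a positive answer to the first.
\item Theorems~\ref{sum} and \ref{chain} are sum and chain rules that do not use normal-densedness.
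\item Theorem~\ref{opt} gives optimality conditions for \eqref{mpec}. They involve a multiplier, and we show that it cannot be replaced by zero as stated in \cite[Section~5]{TQY}.
\end{itemize}
We do not characterize the calculus among all closed reference sets. Example~\ref{parab} shows that subsmoothness cannot be weakened to Clarke regularity.

As in \cite{MWY2}, the spaces $X,Y,Z$ are real reflexive Banach spaces which are locally uniformly convex together with their duals. Hilbert spaces and $L^p$, $1<p<\infty$, are of this kind, and every reflexive space has such an equivalent norm. The \emph{duality mapping} $J:X\to X^*$ is determined by $\la Jx,x\ra=\|x\|^2=\|Jx\|^2$. It is a homeomorphism onto $X^*$ with $J(\lambda x)=\lambda Jx$ for $\lambda\in\R$. The Fr\'echet derivative of $\frac12\|\cdot\|^2$ is $J$ on $X$ and $J^{-1}$ on $X^*$. In $X^*$, weak convergence ($\wto$) together with convergence of the norms implies norm convergence. Products carry the $\ell_2$ norm, so $J$ acts on them componentwise. Unless stated otherwise, $\R^n$ is Euclidean. We write $\B$ for a closed unit ball, $\B(x,r)=x+r\B$, and $d(x,M)$ for the distance from $x$ to $M$.

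Let $x\in M\subset X$. The \emph{contingent cone} $T(x,M)$ is the closed cone of all $u$ for which there are $t_j\downarrow0$ and $u_j\to u$ with $x+t_ju_j\in M$. If $M$ is convex, it is the closure of $\mathcal R(x,M):=\{u\mid x+tu\in M\text{ for some }t>0\}$. For $\eps\ge0$, the set of \emph{$\eps$-normals} is
\[
\hat N^\eps(x,M):=\Big\{x^*\in X^*\ \Big|\ \limsup_{y\xrightarrow{M}x}\frac{\la x^*,y-x\ra}{\|y-x\|}\le\eps\Big\}.
\]
Clearly $\hat N^\eps(x,M)+\eta\B\subset\hat N^{\eps+\eta}(x,M)$, and
\begin{equation}\label{polar}
\la x^*,u\ra\le\eps\|u\|\quad\text{for }x^*\in\hat N^\eps(x,M),\ u\in T(x,M).
\end{equation}
We use two standard tools \cite{Mor06}.
\begin{itemize}
\item \emph{Ekeland's principle.} Let $\Phi$ be continuous on a closed set $M$, let $\alpha,\beta>0$, and let $a\in M$ satisfy $\Phi(a)\le\inf_M\Phi+\alpha\beta$. Then some $b\in M\cap\B(a,\beta)$ with $\Phi(b)\le\Phi(a)$ minimizes $\Phi+\alpha\|\cdot-b\|$ on $M$.
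\item \emph{Fermat's rule.} If $g$ is Fr\'echet differentiable at $b$, $h$ is $\alpha$-Lipschitz, and $b$ is a local minimizer of $g+h$ on $M$, then $-\nabla g(b)\in\hat N^\alpha(b,M)$.
\end{itemize}

\section{Normal Cones with respect to a Set and Admissible Reference Sets}

This section recalls the generalized differentials and introduces our class of reference sets.

\begin{definition}[\cite{MWY1,QTY,TQY}]
Let $\C\subset X$ be closed, $\Omega\subset X$, and $x,\bar x\in\Omega\cap\C$. Put
\[
T^*(x,\C):=J(T(x,\C)),\qquad \hat N^\eps_{\C}(x,\Omega):=\hat N^\eps(x,\Omega\cap\C)\cap T^*(x,\C).
\]
The \emph{limiting normal cone with respect to} $\C$, denoted $N_{\C}(\bar x,\Omega)$, consists of the weak limits of sequences $x_k^*\in\hat N_{\C}^{\eps_k}(x_k,\Omega)$ with $\eps_k\to0$ and $x_k\xrightarrow{\Omega\cap\C}\bar x$. For $F:X\rightrightarrows Y$ and $f:X\to\R\cup\{\infty\}$, set
\begin{align*}
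D^*_{\C}F(\bar x,\bar y)(y^*)&:=\{x^*\mid(x^*,-y^*)\in N_{\C\times Y}((\bar x,\bar y),\gph F)\},\\
\partial_{\C}f(\bar x)&:=\{x^*\mid(x^*,-1)\in N_{\C\times\R}((\bar x,f(\bar x)),\epi f)\}.
\end{align*}
Replacing $-1$ by $0$ defines $\partial^\infty_{\C}f(\bar x)$. The subscript is dropped when $\C=X$.
\end{definition}

Note that $T^*(x,\C)$ is a closed cone and that $T^*((x,y),\C\times Y)=T^*(x,\C)\times Y^*$. Thus $D_{\C}^*F$ is the normal contingent coderivative of \cite{MWY1}.

\begin{proposition}\label{basic}
Let $\C\subset X$ and $\E\subset Y$ be closed.

{\rm(i)} If $x^*\in\hat N^\eps(x,\C)$, then $\|x^*\|\le\eps+2d(x^*,T^*(x,\C))$. In particular, $\hat N_{\C}^\eps(x,\Omega)\subset\eps\B$ and $N_{\C}(x,\Omega)=\{0\}$ whenever $\Omega\supset\C$.

{\rm(ii)} $\hat N^\eps_{\C\times\E}((x,y),\Omega\times\Theta)\subset\hat N^\eps_{\C}(x,\Omega)\times\hat N^\eps_{\E}(y,\Theta)$, and the same holds for the limiting cones.

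{\rm(iii)} If $X=\R^n$ and $\C$ is convex, then $N_{\C}(\bar x,\Omega)$ is the outer limit of $\hat N^0(x,\Omega\cap\C)\cap\mathcal R(x,\C)$ as $x\xrightarrow{\Omega\cap\C}\bar x$, for every closed $\Omega$. That is, it is the cone of \cite{TQY}.
\end{proposition}

\begin{proof}
(i) For $u\in T(x,\C)$, \eqref{polar} gives $\|u\|^2=\la Ju,u\ra\le(\eps+\|x^*-Ju\|)\|u\|$. Hence $\|x^*\|\le\eps+2\|x^*-Ju\|$.

(ii) Freeze one variable in the definition of $\eps$-normals, and use $T((x,y),\C\times\E)\subset T(x,\C)\times T(y,\E)$.

(iii) One inclusion is obvious. For the other we use the projection argument of \cite[Section~2]{TQY}. Let $x^*\in\hat N_{\C}^\eps(x,\Omega)$ with $\eps>0$, and take $v\in\mathcal R(x,\C)$ with $\|v-x^*\|<\eps$. For small $t>0$ we have $z:=x+tv\in\C$, and a point $p$ of $\Omega\cap\C$ nearest to $z$ satisfies
\[
\|p-x\|^2\le2t\la v,p-x\ra\le4t\eps\|p-x\|.
\]
So $(z-p)/t\in\hat N^0(p,\Omega\cap\C)\cap\mathcal R(p,\C)$ is within $5\eps$ of $x^*$, and $p\to x$ as $t\downarrow0$.
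\end{proof}

\begin{definition}\label{adm}
Let $\C$ be closed and $\bar x\in\C$. Let $\sigma_{\C}(\bar x,r)$ be the least $\sigma\ge0$ such that
\[
d\big(J(y-x),T^*(x,\C)\big)\le\sigma\|y-x\|\quad\text{for all }x,y\in\C\cap\B(\bar x,r).
\]
We call $\C$ \emph{$J$-subsmooth} at $\bar x$ if $\sigma_{\C}(\bar x,r)\to0$ as $r\downarrow0$. We call it \emph{admissible} at $\bar x$ if, in addition, $T^*(x,\C)$ is convex for all $x\in\C$ near $\bar x$.
\end{definition}

Closed convex sets are $J$-subsmooth with $\sigma_{\C}=0$, and $X$ is admissible. Both properties pass from $\C$ to $\C\times Y$.

\begin{lemma}\label{lsc}
Let $x\in\C$, $\|x-\bar x\|<r$ and $x^*\in T^*(x,\C)$. Then
\[
\limsup_{x'\xrightarrow{\C}x}d(x^*,T^*(x',\C))\le\sigma_{\C}(\bar x,r)\|x^*\|.
\]
Consequently, if $\C$ is $J$-subsmooth at $\bar x$, $u\in T(\bar x,\C)$ and $x_k\xrightarrow{\C}\bar x$, then $u$ is the limit of some $u_k\in T(x_k,\C)$.
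\end{lemma}

\begin{proof}
Choose $y_j=x+t_ju_j\in\C\cap\B(\bar x,r)$ with $t_j\downarrow0$ and $Ju_j\to x^*$. For $x'\in\C$ near $x$,
\[
d(x^*,T^*(x',\C))\le\|x^*-t_j^{-1}J(y_j-x')\|+\sigma_{\C}(\bar x,r)\,t_j^{-1}\|y_j-x'\|.
\]
Let $x'\to x$ and then $j\to\infty$. For the last assertion, take $x=\bar x$, let $r\downarrow0$, and use the continuity of $J^{-1}$.
\end{proof}

\begin{remark}\label{hilb}
In a Hilbert space, $J$-subsmoothness is the $o(1)$-convexity of Shapiro \cite{Sha}, the tangential form of the subsmoothness of \cite{ADT}. Examples are prox-regular sets, $C^1$ submanifolds, and preimages of closed convex sets under $C^1$ mappings satisfying Robinson's condition. If the contingent cone mapping of a closed set is inner semicontinuous at a point, then the contingent cone there is convex \cite[Theorem~4.1.8]{AF}. By Lemma~\ref{lsc}, a subset of a Hilbert space which is $J$-subsmooth at all of its points near $\bar x$ is therefore admissible at $\bar x$.
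\end{remark}

A set $\C$ is a \emph{nonexpansive retract} of $X$ if some $1$-Lipschitz mapping $X\to\C$ fixes every point of $\C$. The next proposition is due to Calvert \cite{Cal} for subspaces. It is close to results on optimal and contractive sets \cite{BM,Bea} and on cones \cite{HTY}. We include a proof of the form we need, whose last step is an argument of Bruck \cite{Bru}.

\begin{proposition}\label{retract}
A nonempty closed convex set $\C$ is admissible at each of its points if and only if it is a nonexpansive retract of $X$.
\end{proposition}

\begin{proof}
Let $\C$ be a nonexpansive retract and $x,p_1,p_2\in\C$. For $t>0$, the function $y\mapsto\|y-x\|^2+t\|y-p_1\|^2+t\|y-p_2\|^2$ has a unique minimizer $y_t$ on $X$. The retraction does not increase this function, so $y_t\in\C$. As $t\downarrow0$ we have $y_t\to x$ and
\[
T^*(x,\C)\ni J\big((y_t-x)/t\big)=J(p_1-y_t)+J(p_2-y_t)\to J(p_1-x)+J(p_2-x).
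\]
By homogeneity and the density of $\mathcal R(x,\C)$ in $T(x,\C)$, the closed cone $T^*(x,\C)$ is stable under addition. Thus it is convex.

Conversely, let all the cones $T^*(x,\C)$ be convex.

\emph{Step 1. For $x\in\C$, the set $x+T(x,\C)$ is a nonexpansive retract.} We may assume $x=0$. Given $z\in X$, define $q=Qz\in T(0,\C)$ by requiring that $Jq$ minimize $\frac12\|v\|^2-\la v,z\ra$ over $v\in T^*(0,\C)$. With $w:=z-q$, optimality means
\begin{equation}\label{cone}
\la Jq,w\ra=0,\qquad\la v,w\ra\le0\quad\text{for all }v\in T^*(0,\C).
\end{equation}
We claim that
\begin{equation}\label{sunny}
\la J(p-Qz),z-Qz\ra\le0\quad\text{for all }p\in T(0,\C).
\end{equation}
It suffices to treat $p\in\mathcal R(0,\C)$. For $\theta\in(0,1]$ and $t>0$ with $tp\in\C$, let $b$ minimize $\frac12\|b\|^2+\frac\theta2\|b-p\|^2-\la Jq,b\ra$ over $t^{-1}\C$. Comparison with $0$ bounds $\|b\|$ independently of $t$ and $\theta$. Fermat's rule gives
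\[
n:=Jq+J(-b)+\theta J(p-b)\in\hat N^0(tb,\C).
\]
The last two summands lie in the convex cone $T^*(tb,\C)$. Hence $\|n\|\le2d(Jq,T^*(tb,\C))$ by Proposition~\ref{basic}(i). By Lemma~\ref{lsc} we can choose $t=t(\theta)$ so that $\|n\|\le\theta^2$. Then $Jb\to Jq$, and so $b\to q$, as $\theta\downarrow0$. Since $Jb\in T^*(0,\C)$, \eqref{cone} yields
\[
\theta\la J(p-b),w\ra=\la n+Jb-Jq,w\ra\le\theta^2\|w\|.
\]
Dividing by $\theta$ and letting $\theta\downarrow0$ proves \eqref{sunny}.

Taking $p=z$ in \eqref{sunny} shows that $Q$ fixes $T(0,\C)$. Adding \eqref{sunny} for the pairs $(z,Qz')$ and $(z',Qz)$ gives $\|Qz'-Qz\|^2\le\la J(Qz'-Qz),z'-z\ra$. So $Q$ is nonexpansive.

\emph{Step 2. Passage to $\C$.} If $z\notin\C$ and $x$ is its nearest point in $\C$, then $0\ne J(z-x)\in\hat N^0(x,\C)$, so $z-x\notin T(x,\C)$. Therefore $\C=\bigcap_{x\in\C}(x+T(x,\C))$.

Let $\mathcal F$ be the set of nonexpansive mappings $X\to X$ fixing $\C$ pointwise. It is convex and closed under composition. By Tychonoff's theorem it is compact for pointwise weak convergence. Fix $c\in\C$. Compactness, weak lower semicontinuity of the norm and Zorn's lemma give $R\in\mathcal F$ for which $z\mapsto\|Rz-c\|$ is minimal in the pointwise order. Let $Q$ be a nonexpansive retraction onto some $x+T(x,\C)$. Then $\frac12(R+QR)\in\mathcal F$ and $\|QRz-c\|\le\|Rz-c\|$. Minimality and strict convexity force $QRz=Rz$. Thus $R$ maps $X$ into $\C$.
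\end{proof}

\section{Formulas for Normal Cones with respect to a Set}\label{sec3}

Let $m\ge2$, and let $\Omega_i,\C_i\subset X$ be closed for $i=1,\dots,m$. We write
\[
A_i:=\Omega_i\cap\C_i,\qquad\Omega:=\bigcap_i\Omega_i,\qquad\C:=\bigcap_i\C_i,\qquad A:=\bigcap_iA_i=\Omega\cap\C,
\]
and fix $\bar x\in A$. The reference sets are subject to the following hypothesis.
\begin{itemize}
\item[(H)] Each $\C_i$ is $J$-subsmooth at $\bar x$, and $\D\supset\C_1\cup\dots\cup\C_m$ is closed and admissible at $\bar x$.
\end{itemize}
One may always take $\D=X$. In a Hilbert space one may take the closed convex hull of the $\C_i$.

\begin{definition}
(i) The sets $\{\Omega_i\}$ satisfy the \emph{metric qualification condition} (MQC) with respect to $\{\C_i\}$ at $\bar x$ if there is $\kappa>0$ such that
\begin{equation}\label{mqc}
d(x,A)\le\kappa\Big(\sum_id(x,A_i)^2\Big)^{1/2}\quad\text{for all }x\in\C\text{ near }\bar x.
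\end{equation}

(ii) They satisfy the \emph{limiting qualification condition} (LQC) with respect to $\{\C_i\}$ at $\bar x$ if, whenever $\eps_k\to0$, $x_{ik}\xrightarrow{A_i}\bar x$ and the sequences $x_{ik}^*\in\hat N^{\eps_k}_{\C_i}(x_{ik},\Omega_i)$ are bounded,
\[
\Big\|\sum_ix_{ik}^*\Big\|\to0\quad\Longrightarrow\quad\|x_{ik}^*\|\to0\ \text{ for all }i.
\]
\end{definition}

In finite dimensions, LQC says that vectors $x_i^*\in N_{\C_i}(\bar x,\Omega_i)$ with zero sum all vanish, which is the condition of \cite{TQY}. For $\C_i=X$, MQC and its use through exact penalization are well known; see \cite{IO} and its references. Here \eqref{mqc} is required only at points of $\C$.

Penalization produces ordinary $\eps$-normals, and we must show that they are almost tangent to the reference sets. As in \cite{MWY1,MWY2}, tangency comes from applying $J$ to a difference of two points of a reference set. The second assertion of the next lemma does the same for the remainder, and it is the reason for the convexity requirement in Definition~\ref{adm}.

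\begin{lemma}\label{key}
Assume {\rm(H)}. Let $x_k\xrightarrow{\C}\bar x$, $p_{ik}\xrightarrow{A_i}\bar x$ and $\lambda_k\ge0$ be such that the sequences $v_{ik}:=\lambda_kJ(x_k-p_{ik})$ are bounded. Let $d(v_k,T^*(x_k,\D))\to0$. Then
\[
d(v_{ik},T^*(p_{ik},\C_i))\to0\quad\text{and}\quad d\Big(v_k-\sum_iv_{ik},\,T^*(x_k,\D)\Big)\to0.
\]
\end{lemma}

\begin{proof}
Both $x_k$ and $p_{ik}$ lie in $\C_i$, so the first assertion follows from the $J$-subsmoothness of $\C_i$. They also lie in $\D$, and $-v_{ik}=\lambda_kJ(p_{ik}-x_k)$, so $d(-v_{ik},T^*(x_k,\D))\to0$. For large $k$ the cone $T^*(x_k,\D)$ is convex, and the distance to a convex cone is subadditive.
\end{proof}

\begin{lemma}\label{dec}
Assume {\rm(H)} and MQC with constant $\kappa$. Let $a_k\xrightarrow{A}\bar x$ and $v_k\in\hat N_{\D}^{\eps_k}(a_k,A)$, where $(\eps_k)$ and $(v_k)$ are bounded. Then there are $\eta_k\to0$, $x_k\xrightarrow{\C}\bar x$, $p_{ik}\xrightarrow{A_i}\bar x$ and
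\[
x_{0k}^*\in\hat N_{\D}^{\eps_k+\eta_k}(x_k,\C),\qquad x_{ik}^*\in\hat N_{\C_i}^{\eta_k}(p_{ik},\Omega_i)\quad(i=1,\dots,m)
\]
such that, for large $k$,
\[
\Big\|v_k-\sum_{i=0}^mx_{ik}^*\Big\|\le\eta_k,\qquad\Big(\sum_{i=1}^m\|x_{ik}^*\|^2\Big)^{1/2}\le\kappa(\|v_k\|+\eps_k)+\eta_k.
\]
\end{lemma}

\begin{proof}
Put $\alpha_k:=\eps_k+1/k$ and $L_k:=\kappa(\|v_k\|+\alpha_k)$. For large $k$, choose $\delta_k\in(0,1/k)$ such that \eqref{mqc} holds on $\C\cap\B(a_k,\delta_k)$ and
\begin{align}
\la v_k,a-a_k\ra&\le\alpha_k\|a-a_k\|&&\text{for }a\in A\cap\B(a_k,2\delta_k),\label{d1}\\
d(v_k,T^*(x,\D))&\le\sigma_{\D}\big(\bar x,\|a_k-\bar x\|+\tfrac1k\big)\|v_k\|+\tfrac1k&&\text{for }x\in\D\cap\B(a_k,\delta_k).\label{d2}
\end{align}
The last choice is possible by Lemma~\ref{lsc}.

Let $x\in\C\cap\B(a_k,\delta_k)$ and $a\in A\cap\B(a_k,2\delta_k)$. By \eqref{d1},
\[
\la v_k,x-a_k\ra\le(\|v_k\|+\alpha_k)\|x-a\|+\alpha_k\|x-a_k\|.
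\]
The infimum of $\|x-a\|$ over these $a$ is $d(x,A)$. Set $s_k:=\delta_k/(2kL_k)$. By \eqref{mqc}, the function
\[
\Phi_k(x,p_1,\dots,p_m):=-\la v_k,x-a_k\ra+\alpha_k\|x-a_k\|+L_k\Big(s_k^2+\sum_i\|x-p_i\|^2\Big)^{1/2}
\]
is then nonnegative on $(\C\cap\B(a_k,\delta_k))\times A_1\times\dots\times A_m$. Its value at $(a_k,\dots,a_k)$ is $\delta_k/(2k)$. Ekeland's principle with $\alpha=1/k$ and $\beta=\delta_k/2$ gives a point $(x_k,p_{1k},\dots,p_{mk})$ within $\delta_k/2$ of $(a_k,\dots,a_k)$. In particular, the ball constraint is inactive at $x_k$. Put
\[
\lambda_k:=L_k\Big(s_k^2+\sum_i\|x_k-p_{ik}\|^2\Big)^{-1/2},\qquad v_{ik}:=\lambda_kJ(x_k-p_{ik}).
\]
Then $\sum_i\|v_{ik}\|^2\le L_k^2$. Fermat's rule, applied in each variable separately, gives
\[
v_{ik}\in\hat N^{1/k}(p_{ik},A_i),\qquad v_{0k}:=v_k-\sum_{i=1}^mv_{ik}\in\hat N^{\eps_k+2/k}(x_k,\C).
\]
By \eqref{d2} and Lemma~\ref{key}, there are $x_{ik}^*\in T^*(p_{ik},\C_i)$ and $x_{0k}^*\in T^*(x_k,\D)$ with $\|x_{ik}^*-v_{ik}\|\to0$ for $i=0,\dots,m$. The conclusion holds with $\eta_k:=(2+\kappa)/k+\sum_{i=0}^m\|x_{ik}^*-v_{ik}\|$.
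\end{proof}

\begin{theorem}[intersection rule]\label{main}
Assume {\rm(H)}, and let $\{\Omega_i\}$ satisfy MQC with respect to $\{\C_i\}$ at $\bar x$ with constant $\kappa$. Then
\begin{equation}\label{rule}
N_{\C}(\bar x,\Omega)\subset N_{\D}(\bar x,\Omega\cap\C)\subset\sum_{i=1}^mN_{\C_i}(\bar x,\Omega_i)+N_{\D}(\bar x,\C).
\end{equation}
In particular, if $\C_1=\dots=\C_m=\C$ is admissible at $\bar x$, then
\begin{equation}\label{exact}
N_{\C}(\bar x,\Omega)\subset\sum_{i=1}^mN_{\C}(\bar x,\Omega_i).
\end{equation}
Moreover, let $x^*\in N_{\D}(\bar x,A)$. If $\dim X<\infty$, or if $x^*\in\hat N^0_{\D}(\bar x,A)$, then its summands $x_i^*\in N_{\C_i}(\bar x,\Omega_i)$ can be chosen so that
\begin{equation}\label{bound}
\sum_{i=1}^m\|x_i^*\|^2\le\kappa^2\|x^*\|^2.
\end{equation}
\end{theorem}

\begin{proof}
The first inclusion in \eqref{rule} holds because $T^*(x,\C)\subset T^*(x,\D)$. Let $x^*\in N_{\D}(\bar x,A)$, and take $\eps_k\to0$, $a_k\xrightarrow{A}\bar x$ and $v_k\in\hat N_{\D}^{\eps_k}(a_k,A)$ with $v_k\wto x^*$. The sequence $(v_k)$ is bounded, and hence so are the sequences $(x_{ik}^*)$ of Lemma~\ref{dec}. Along a subsequence, $x_{ik}^*\wto x_i^*$ for $i=0,\dots,m$. Then $x^*=\sum_{i=0}^mx_i^*$, with $x_0^*\in N_{\D}(\bar x,\C)$ and $x_i^*\in N_{\C_i}(\bar x,\Omega_i)$ for $i\ge1$. This proves \eqref{rule}.

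Taking $\D=\C$ and using Proposition~\ref{basic}(i) gives \eqref{exact}. In the two cases of the last assertion we may suppose $\|v_k\|\to\|x^*\|$. Then \eqref{bound} follows from the weak lower semicontinuity of the norm.
\end{proof}

We next compare the two qualification conditions, and obtain a fuzzy rule which needs neither.

\begin{theorem}\label{fuzzy}
Assume {\rm(H)}.

{\rm(i)} If $\{\Omega_1,\dots,\Omega_m,\C\}$ satisfy LQC with respect to $\{\C_1,\dots,\C_m,\D\}$ at $\bar x$, then $\{\Omega_i\}$ satisfy MQC with respect to $\{\C_i\}$ at $\bar x$. In particular, LQC implies MQC when all $\C_i$ equal $\D$.

{\rm(ii)} Let all $\C_i$ equal $\D$. For $\eps\ge0$, $x^*\in\hat N_{\C}^\eps(\bar x,\Omega)$ and $\gamma>0$, there are $\lambda\ge0$, $x_i\in A_i\cap\B(\bar x,\gamma)$ and $x_i^*\in\hat N^\gamma_{\C_i}(x_i,\Omega_i)$ such that
\[
\Big\|\lambda x^*-\sum_ix_i^*\Big\|\le\eps+\gamma,\qquad\lambda+\sum_i\|x_i^*\|=1.
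\]
\end{theorem}

\begin{proof}
(i) Put $\psi(x,p_1,\dots,p_m):=(\sum_i\|x-p_i\|^2)^{1/2}$. If MQC fails, there are $b_k\xrightarrow{\C}\bar x$ and $q_{ik}\in A_i$ with $\psi(b_k,q_{1k},\dots,q_{mk})<\rho_k/k$, where $\rho_k:=d(b_k,A)\to0$. Apply Ekeland's principle to $\psi$ on $\C\times A_1\times\dots\times A_m$ with $\alpha=2/k$ and $\beta=\rho_k/2$. The resulting points $(x_k,p_{1k},\dots,p_{mk})$ tend to $(\bar x,\dots,\bar x)$, and $x_k\notin A$. So the value $\psi_k$ of $\psi$ there is positive, and $\psi$ is differentiable there. The vectors $v_{ik}:=J(x_k-p_{ik})/\psi_k$ satisfy
\[
\sum_i\|v_{ik}\|^2=1,\qquad v_{ik}\in\hat N^{2/k}(p_{ik},A_i),\qquad-\sum_iv_{ik}\in\hat N^{2/k}(x_k,\C).
\]
By Lemma~\ref{key} with $v_k=0$, perturbations tending to zero move these $m+1$ vectors into $T^*(p_{ik},\C_i)$ and $T^*(x_k,\D)$, respectively. This contradicts LQC. If all $\C_i$ equal $\D$, the extra set $\C$ plays no role in LQC, by Proposition~\ref{basic}(i).

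(ii) Suppose LQC fails. Take sequences violating it with $\sum_i\|x_{ik}^*\|$ bounded away from zero, and divide them by this sum. For large $k$ we obtain the assertion with $\lambda=0$. Suppose now that LQC holds. By (i), Lemma~\ref{dec} applies with $a_k=\bar x$, $v_k=x^*$ and $\eps_k=\eps$. Proposition~\ref{basic}(i) gives $\|x_{0k}^*\|\le\eps+\eta_k$, so $\|x^*-\sum_{i=1}^mx_{ik}^*\|\le\eps+2\eta_k$. Take $k$ large and multiply by $\lambda:=(1+\sum_{i=1}^m\|x_{ik}^*\|)^{-1}$.
\end{proof}

\begin{remark}
(i) The hypotheses under which \eqref{old} is proved in \cite{TQY} imply
\begin{equation}\label{trans}
N(\bar x,A_1)\cap[-N(\bar x,A_2)]=\{0\}.
\end{equation}
If $\bar x$ is interior to $\C$, this is LQC. Otherwise, normal-densedness turns a nonzero pair $x_i^*\in N(\bar x,A_i)$ with zero sum into a nonzero pair in the cones $N_{\C_i}(\bar x,\Omega_i)$ with zero sum, which LQC excludes. By Theorem~\ref{fuzzy}(i) for the sets $A_i$ and the reference set $\R^n$, \eqref{trans} implies MQC. Thus \eqref{exact} contains the result of \cite{TQY} for $\C_1=\C_2$. For $\C_1\ne\C_2$ our weaker hypothesis costs the last term of \eqref{rule}, and Theorem~\ref{char} shows that a correction is unavoidable.

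(ii) Condition \eqref{trans} never holds if $\C_1=\C_2\subset\R^n$ is convex with empty interior. By contrast, Hoffman's error bound shows that MQC holds whenever the $A_i$ are finite unions of polyhedra.

(iii) Let the $\Omega_i$ and $\C_1=\dots=\C_m=\C$ be convex. Then MQC, with the same constant, is necessary for \eqref{exact} and \eqref{bound} to hold at all points of $A$ near $\bar x$. Indeed, let $x\in\C$ be near $\bar x$, with nearest point $a\in A$. Decompose $J(x-a)\in\hat N_{\C}^0(a,\Omega)$ as $\sum_ix_i^*$. Since $x_i^*$ is normal to the convex set $A_i$ at $a$,
\[
\|x-a\|^2=\sum_i\la x_i^*,x-a\ra\le\sum_i\|x_i^*\|\,d(x,A_i)\le\kappa\|x-a\|\Big(\sum_id(x,A_i)^2\Big)^{1/2}.
\]
\end{remark}

Convexity and continuity of the tangent cones do not suffice for the intersection rule under LQC.

\begin{example}\label{parab}
In $\R^2$, let $\Omega_1=\{(s,s^2)\mid s\in\R\}$, $\Omega_2=\{(s,-s^2)\mid s\in\R\}$ and $\C=\Omega_1\cup\Omega_2$. Each $T(x,\C)$ is a line, and it depends continuously on $x\in\C$. So $\C$ is Clarke regular everywhere. For $x\in\Omega_i$ we have $T(x,\C)=T(x,\Omega_i)$, whence $N_{\C}(0,\Omega_i)=\{0\}$ and LQC holds. However, $N_{\C}(0,\Omega_1\cap\Omega_2)=\R\times\{0\}$.
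\end{example}

\section{Formulas for the Limiting Coderivative with respect to a Set}

We pass from sets to mappings by the usual lifting \cite{Mor06,TQY}. Let $F_1,\dots,F_m:X\rightrightarrows Y$ have closed graphs, and put $F:=F_1+\dots+F_m$. Writing $\mathbf y=(y_1,\dots,y_m)$, define
\begin{equation}\label{lift}
S(x,y):=\Big\{\mathbf y\ \Big|\ y_i\in F_i(x)\text{ for all }i,\ \sum_iy_i=y\Big\},\qquad\Omega_i:=\{(x,\mathbf y)\mid y_i\in F_i(x)\}.
\end{equation}

\begin{theorem}[sum rule]\label{sum}
Let $\bar x\in\C$ and $\bar y\in F(\bar x)$, and assume {\rm(H)}. Let $\Sigma\subset S(\bar x,\bar y)$ satisfy the following conditions.

$(q_1)$ Every sequence $(x_k,y_k)\to(\bar x,\bar y)$ with $x_k\in\C$ and $y_k\in F(x_k)$ has a subsequence along which some $\mathbf y_k\in S(x_k,y_k)$ converge to a point of $\Sigma$.

$(q_2)$ The sets $\{\Omega_i\}$ satisfy MQC with respect to $\{\C_i\times Y^m\}$ at $(\bar x,\bar{\mathbf y})$ for every $\bar{\mathbf y}\in\Sigma$.

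Then, for all $y^*\in Y^*$,
\[
D_{\C}^*F(\bar x,\bar y)(y^*)\subset\bigcup_{\bar{\mathbf y}\in\Sigma}\Big[\sum_iD_{\C_i}^*F_i(\bar x,\bar y_i)(y^*)\Big]+N_{\D}(\bar x,\C).
\]
The last term is $\{0\}$ if all $\C_i$ equal $\D$.
\end{theorem}

\begin{proof}
Let $x^*$ belong to the left-hand side. Take $\eps_k\to0$, $(x_k,y_k)\to(\bar x,\bar y)$ and $(x_k^*,-y_k^*)\in\hat N_{\C\times Y}^{\eps_k}((x_k,y_k),\gph F)$ converging weakly to $(x^*,-y^*)$. By $(q_1)$ we may assume $\mathbf y_k\to\bar{\mathbf y}\in\Sigma$. The linear mapping $(x,\mathbf y)\mapsto(x,\sum_iy_i)$ has norm at most $\sqrt m$, and it sends $\Omega\cap(\C\times Y^m)$ into $\gph F\cap(\C\times Y)$. Hence
\[
(x_k^*,-y_k^*,\dots,-y_k^*)\in\hat N_{\C\times Y^m}^{\sqrt m\,\eps_k}((x_k,\mathbf y_k),\Omega),
\]
and so $(x^*,-y^*,\dots,-y^*)\in N_{\C\times Y^m}((\bar x,\bar{\mathbf y}),\Omega)$. Decompose this vector by Theorem~\ref{main}, with $\D\times Y^m$ as the admissible set. By Proposition~\ref{basic}(i) and (ii), the correction term lies in $N_{\D}(\bar x,\C)\times\{0\}$. For the same reason, the $i$th summand has zero $y_j$-component for $j\ne i$, and its $(x,y_i)$-component lies in $N_{\C_i\times Y}((\bar x,\bar y_i),\gph F_i)$. Its $y_i$-component must therefore be $-y^*$. Comparing the $x$-components finishes the proof.
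\end{proof}

Condition $(q_1)$ covers both inner semicontinuity of $S$, with $\Sigma$ a singleton, and inner semicompactness, with $\Sigma=S(\bar x,\bar y)$. To verify $(q_2)$, recall that $F_i$ has the \emph{Aubin property with respect to} $\C_i$ around $(\bar x,\bar y_i)$ if there are $\ell\ge0$ and a neighborhood $V$ of $\bar y_i$ such that $F_i(u)\cap V\subset F_i(x)+\ell\|u-x\|\B$ for all $u,x\in\C_i$ near $\bar x$.

\begin{proposition}\label{suff}
Let $\bar{\mathbf y}\in S(\bar x,\bar y)$. The condition MQC in $(q_2)$ holds at $(\bar x,\bar{\mathbf y})$ in each of the following cases.

{\rm(i)} Every $F_i$ has the Aubin property with respect to $\C_i$ around $(\bar x,\bar y_i)$.

{\rm(ii)} All $\C_i$ equal $\C$, and $F_1,\dots,F_{m-1}$ have this property.

{\rm(iii)} All $\C_i$ equal a set $\C$ admissible at $\bar x$, the spaces are finite-dimensional, and vectors $x_i^*\in D_{\C}^*F_i(\bar x,\bar y_i)(0)$ with zero sum all vanish.
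\end{proposition}

\begin{proof}
Let $(x,\mathbf y)\in\C\times Y^m$ be near $(\bar x,\bar{\mathbf y})$, and let $\rho$ be slightly larger than the largest of its distances to the sets $\Omega_i\cap(\C_i\times Y^m)$. Choose $(x_i,y_i')\in\gph F_i$ with $x_i\in\C_i$ within $\rho$ of $(x,y_i)$. Put $x':=x$ in case (i) and $x':=x_m$ in case (ii). There are $y_i''\in F_i(x')$ with $\|y_i''-y_i'\|\le2\ell\rho$, where $y_m''=y_m'$ in case (ii). The point $(x',\mathbf y'')$ lies in $\Omega\cap(\C\times Y^m)$, and its distance to $(x,\mathbf y)$ is at most a fixed multiple of $\rho$. This gives MQC. In case (iii), the description of the summands in the preceding proof shows that LQC holds, and Theorem~\ref{fuzzy}(i) applies.
\end{proof}

We turn to compositions. Let $G:X\rightrightarrows Y$ and $F:Y\rightrightarrows Z$ have closed graphs, and put $\Theta_1:=\gph G\times Z$ and $\Theta_2:=X\times\gph F$.

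\begin{theorem}[chain rule]\label{chain}
Let $\C$ be admissible at $\bar x$, and let $\E\supset G(\C)$ be a closed convex nonexpansive retract of $Y$. Let $\bar z\in(F\circ G)(\bar x)$, and let $\Sigma\subset G(\bar x)\cap F^{-1}(\bar z)$ satisfy the following conditions.

$(q_1)$ Every sequence $(x_k,z_k)\to(\bar x,\bar z)$ with $x_k\in\C$ and $z_k\in(F\circ G)(x_k)$ has a subsequence along which some $y_k\in G(x_k)\cap F^{-1}(z_k)$ converge to a point of $\Sigma$.

$(q_2)$ The sets $\{\Theta_1,\Theta_2\}$ satisfy MQC, with the common reference set $\C\times\E\times Z$, at $(\bar x,\bar y,\bar z)$ for every $\bar y\in\Sigma$.

Then, for all $z^*\in Z^*$,
\[
D_{\C}^*(F\circ G)(\bar x,\bar z)(z^*)\subset\bigcup_{\bar y\in\Sigma}D_{\C}^*G(\bar x,\bar y)\circ D_{\E}^*F(\bar y,\bar z)(z^*).
\]
In finite dimensions, $(q_2)$ holds if $D_{\E}^*F(\bar y,\bar z)(0)\cap\ker D_{\C}^*G(\bar x,\bar y)=\{0\}$ for all $\bar y\in\Sigma$.
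\end{theorem}

\begin{proof}
Since $\E$ is convex, the contingent cones of $\C\times\E\times Z$ are the products of those of the factors. By Proposition~\ref{retract}, this set is admissible at the points considered. Let $x^*\in D_{\C}^*(F\circ G)(\bar x,\bar z)(z^*)$. Arguing as for Theorem~\ref{sum} with the mapping $(x,y,z)\mapsto(x,z)$, we find $\bar y\in\Sigma$ with
\[
(x^*,0,-z^*)\in N_{\C\times\E\times Z}((\bar x,\bar y,\bar z),\Theta_1\cap\Theta_2).
\]
By Proposition~\ref{basic}, the limiting normals to $\Theta_2$ with respect to $\C\times\E\times Z$ lie in $\{0\}\times N_{\E\times Z}((\bar y,\bar z),\gph F)$. Since $G(\C)\subset\E$, those to $\Theta_1$ lie in $N_{\C\times Y}((\bar x,\bar y),\gph G)\times\{0\}$. So \eqref{exact} gives a decomposition $(x^*,-y^*,0)+(0,y^*,-z^*)$, which is the assertion. The same description of the normals shows that the kernel condition implies LQC, and Theorem~\ref{fuzzy}(i) applies.
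\end{proof}

For $\E=Y$ this is the chain rule of \cite[Section~4]{TQY} without its normal-densedness assumption.

\section{Reference Sets for which the Formulas Need No Correction}

We now prove a converse of Theorem~\ref{main}. It rests on the fact that $T^*(x,\E)$ can be read off from the subdifferentials of linear functions with respect to $\E$.

\begin{lemma}\label{lin}
Let $\E\subset X$ be closed and $J$-subsmooth at $x\in\E$. Let $f=\la a,\cdot\ra+g$, where $a\in X^*$ and $g:X\to\R$ is $\ell$-Lipschitz.

{\rm(i)} If $x^*\in\partial_{\E}f(x)$ and $u\in T(x,\E)$, then $\la x^*-a,u\ra\le\ell\|u\|$.

{\rm(ii)} If $g=0$, then $\partial_{\E}f(x)\subset\{a\}$ if and only if $-a\in T^*(x,\E)$.
\end{lemma}

\begin{proof}
Put $P:=\epi f\cap(\E\times\R)$ and $c:=1+\|a\|+\ell$. Let $(y,t)\in P$ and $h\in T(y,\E)$. Taking a convergent subsequence of difference quotients of $g$, we see that $(h,\la a,h\ra+\theta)\in T((y,t),P)$ for some $\theta$ with $|\theta|\le\ell\|h\|$. By \eqref{polar},
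\begin{equation}\label{est}
\la v-\tau a,h\ra\le(|\tau|\ell+c\eps)\|h\|\quad\text{for }(v,-\tau)\in\hat N^\eps((y,t),P),\ h\in T(y,\E).
\end{equation}
Let $x^*\in\partial_{\E}f(x)$. Rescale the defining sequence so that its last component is $-1$. We obtain $\eps_k\to0$, $x_k\xrightarrow{\E}x$ and $h_k\in T(x_k,\E)$ with $Jh_k\wto x^*$ and
\begin{equation}\label{est2}
\la Jh_k-a,h\ra\le(\ell+c\eps_k)\|h\|\quad\text{for all }h\in T(x_k,\E).
\end{equation}

(i) By Lemma~\ref{lsc} there are $u_k\in T(x_k,\E)$ with $u_k\to u$. Put $h=u_k$ in \eqref{est2} and pass to the limit.

(ii) Here $\ell=0$. Suppose $a=-Ju$ with $u\in T(x,\E)$, and let $x^*$, $h_k$, $u_k$ be as above. Adding \eqref{est2} for $h=h_k$ and $h=u_k$ gives $\limsup_k\la Jh_k+Ju,h_k+u\ra\le0$. This pairing is the sum of the three nonnegative terms
\[
(\|h_k\|-\|u\|)^2,\qquad\|h_k\|\|u\|+\la Jh_k,u\ra,\qquad\|h_k\|\|u\|+\la Ju,h_k\ra.
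\]
All three therefore tend to zero. Hence $\|x^*\|\le\|u\|$ and $\la x^*,-u\ra=\|u\|^2$, that is, $x^*=-Ju=a$.

Conversely, suppose $\partial_{\E}f(x)\subset\{a\}$. The function $\Phi_k(y):=\la a,y-x\ra+\frac k2\|y-x\|^2$ is bounded below. By Ekeland's principle, some $x_k\in\E$ with $\Phi_k(x_k)\le0$ minimizes $\Phi_k+\frac1k\|\cdot-x_k\|$ on $\E$. Put $v_k:=kJ(x-x_k)$. Then $\|v_k\|\le2\|a\|$, so $x_k\to x$. Fermat's rule gives $v_k-a\in\hat N^{1/k}(x_k,\E)$, and therefore $(v_k,-1)\in\hat N^{1/k}((x_k,f(x_k)),P)$.

By $J$-subsmoothness there are $h_k\in T(x_k,\E)$ with $\|Jh_k-v_k\|\to0$. Thus every weak subsequential limit of $(v_k)$ lies in $\partial_{\E}f(x)$, and so $v_k\wto a$. Estimate \eqref{est} with $v=Jh_k$, $\tau=1$ and $h=h_k$ gives $\limsup_k\|v_k\|\le\|a\|$. Hence $v_k\to a$ in norm. Finally, $-v_k=kJ(x_k-x)$, so $J$-subsmoothness gives $d(-v_k,T^*(x,\E))\to0$. Therefore $-a\in T^*(x,\E)$.
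\end{proof}

\begin{theorem}\label{char}
Let $m\ge2$, and let $\C_1,\dots,\C_m\subset X$ be closed with $\C:=\bigcap_i\C_i\ne\emptyset$. Assume that each $\C_i$ is $J$-subsmooth at every point of $\C$. The following assertions are equivalent.
\begin{itemize}
\item[\rm(a)] For every $x\in\C$, the sets $\C_1,\dots,\C_m$ coincide near $x$ and $T^*(x,\C)$ is convex.
\item[\rm(b)] For every space $Y$ and all closed $\Omega_i\subset X\times Y$, the inclusion
\begin{equation}\label{cyl}
N_{\C\times Y}\Big(\bar z,\bigcap_i\Omega_i\Big)\subset\sum_iN_{\C_i\times Y}(\bar z,\Omega_i)
\end{equation}
holds at every $\bar z\in(\C\times Y)\cap\bigcap_i\Omega_i$ where MQC holds with respect to $\{\C_i\times Y\}$.
\item[\rm(c)] The same is true with LQC in place of MQC.
\item[\rm(d)] For every space $Y$ and all closed $\Omega_i\subset X\times Y$, the conclusion of Theorem~\ref{fuzzy}{\rm(ii)} holds for the reference sets $\C_i\times Y$ at every point of $(\C\times Y)\cap\bigcap_i\Omega_i$.
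\item[\rm(e)] For all convex Lipschitz functions $f_i:X\to\R$ and all $x\in\C$,
\[
\partial_{\C}(f_1+\dots+f_m)(x)\subset\partial_{\C_1}f_1(x)+\dots+\partial_{\C_m}f_m(x).
\]
\end{itemize}
If the sets $\C_i$ are convex, these are also equivalent to the following.
\begin{itemize}
\item[\rm(f)] $\C_1=\dots=\C_m$, and this set is a nonexpansive retract of $X$.
\end{itemize}
\end{theorem}

\begin{proof}
(a)$\Rightarrow$(b), (d). All notions involved are local, so we may replace each $\C_i$ by $\C$. The set $\C\times Y$ is admissible at each of its points. Apply Theorems~\ref{main} and \ref{fuzzy}(ii).

(d)$\Rightarrow$(c). Let $z_k^*\wto z^*$ be a sequence defining an element of the left-hand side of \eqref{cyl}. Apply (d) to $z_k^*$ with $\gamma=1/k$. We get $\lambda_k$ and $z_{ik}^*$ with $\|\lambda_kz_k^*-\sum_iz_{ik}^*\|\to0$ and $\lambda_k+\sum_i\|z_{ik}^*\|=1$. Along a subsequence, $\lambda_k\to\lambda$ and $z_{ik}^*\wto z_i^*\in N_{\C_i\times Y}(\bar z,\Omega_i)$. LQC excludes $\lambda=0$, so $z^*=\sum_iz_i^*/\lambda$.

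(b)$\Rightarrow$(e) and (c)$\Rightarrow$(e). Form the sets \eqref{lift} for $F_i(\cdot):=[f_i(\cdot),\infty)$, and let $\bar{\mathbf y}:=(f_1(x),\dots,f_m(x))$. By continuity, $\Sigma=\{\bar{\mathbf y}\}$ satisfies $(q_1)$ of Theorem~\ref{sum}. MQC holds at $(x,\bar{\mathbf y})$ by Proposition~\ref{suff}(i).

LQC holds there as well. Indeed, let $(v,\tau_1,\dots,\tau_m)$ be an $\eps$-normal to $\Omega_i$ with respect to $\C_i\times\R^m$, and let $\ell$ be a Lipschitz constant of $f_i$. Proposition~\ref{basic} gives $|\tau_j|\le\eps$ for $j\ne i$. Estimate \eqref{est} with $a=0$ and $h=J^{-1}v$ gives $\|v\|\le\ell|\tau_i|+(1+\ell)\eps$. So if $\eps\to0$ and the sum of $m$ such vectors tends to zero, then each of them tends to zero.

Thus either (b) or (c) yields \eqref{cyl} for these sets. The proof of Theorem~\ref{sum}, with \eqref{cyl} in place of \eqref{rule}, gives (e).

(e)$\Rightarrow$(a). Suppose that some $\C_j$ differs from $\C$ in every neighborhood of a point $\bar x\in\C$. Choose $r>0$ with $\sigma_{\C_j}(\bar x,r)<1/8$, and $y\in\C_j\setminus\C$ with $\|y-\bar x\|<r/2$. By Ekeland's principle, some $x\in\C$ with $\|y-x\|\le\|y-\bar x\|$ minimizes $\|y-\cdot\|+\frac18\|\cdot-x\|$ on $\C$. Then $x\in\B(\bar x,r)$, and
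\[
e:=J(y-x)/\|y-x\|\in\hat N^{1/8}(x,\C).
\]
Take $u\in T(x,\C_j)$ with $\|Ju-e\|<1/8$. Then $\|u\|>7/8$ and $Ju\in\hat N^{1/4}(x,\C)$. Hence $x$ is a local minimizer on $\C$ of
\[
f_j:=-\la Ju,\cdot\ra+\tfrac12\|\cdot-x\|,
\]
and so $0\in\partial_{\C}f_j(x)$. For $i\ne j$ let $f_i:=0$, so that $\partial_{\C_i}f_i(x)\subset\{0\}$ by Lemma~\ref{lin}(ii). Then (e) gives $0\in\partial_{\C_j}f_j(x)$. Lemma~\ref{lin}(i) now yields $\|u\|^2\le\frac12\|u\|$, a contradiction. Thus the sets $\C_i$ coincide near each point of $\C$.

Next let $x\in\C$ and $v_1,v_2\in T^*(x,\C)$. Put $f_i:=-\la v_i,\cdot\ra$ for $i=1,2$, and $f_i:=0$ for $i>2$. By (e) and the ``if'' part of Lemma~\ref{lin}(ii), $\partial_{\C}(f_1+f_2)(x)\subset\{-v_1-v_2\}$. By the ``only if'' part, $v_1+v_2\in T^*(x,\C)$. So this cone is convex.

(a)$\Leftrightarrow$(f). Under (a), the nonempty set $\C$ is closed and relatively open in the connected set $\C_i$, so $\C=\C_i$. The rest is Proposition~\ref{retract}.
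\end{proof}

By Remark~\ref{hilb}, in a Hilbert space condition (a) reduces to the coincidence of the sets $\C_i$ near $\C$. In other spaces the convexity requirement is a real restriction, as we show next. The convexity of duality images of cones is also studied in \cite{Nem}.

\begin{corollary}
The following assertions are equivalent.

{\rm(i)} $X$ is a Hilbert space in its given norm, or $\dim X\le2$.

{\rm(ii)} Assertions {\rm(b)--(e)} of Theorem~\ref{char} hold whenever $\C_1=\dots=\C_m$ is nonempty, closed and convex.

{\rm(iii)} $N_M(0,\Omega_1\cap\Omega_2)\subset N_M(0,\Omega_1)+N_M(0,\Omega_2)$ for every two-dimensional subspace $M\subset X$ and any two distinct lines $\Omega_1,\Omega_2\subset M$ through $0$.
\end{corollary}

\begin{proof}
(i)$\Rightarrow$(ii). If $X$ is a Hilbert space or $\dim X\le1$, then $J$ is linear. Let $\dim X=2$. Then $J$ maps lines through $0$ onto lines. Being a homeomorphism, it maps the closed half-planes bounded by them onto closed half-planes. Every closed convex cone other than $X$ is an intersection of such half-planes, so its image is convex. In all cases (a) holds.

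(ii)$\Rightarrow$(iii). Two lines satisfy MQC, so (b) applies with $Y=\{0\}$.

(iii)$\Rightarrow$(i). Let $\dim X\ge3$, and let $M,\Omega_1,\Omega_2$ be as in (iii). The mapping $u\mapsto Ju|_M$ is the duality mapping of $M$, a homogeneous bijection onto $M^*$. Since $\dim M<\infty$, weak limits of sequences in $JM$ lie in $JM$. Hence $N_M(0,\Omega_i)=\{Ju\mid u\in M,\ Ju|_{\Omega_i}=0\}$, which is a line. By (iii), $JM=N_M(0,\{0\})$ lies in a subspace $W\subset X^*$ of dimension at most two. Restriction maps $W$ onto $M^*$, so $X=M\oplus W_\perp$, where $W_\perp$ is the common kernel of $W$. For $u\in M$ and $w\in W_\perp$,
\[
\|u\|^2=\la Ju,u+w\ra\le\|u\|\,\|u+w\|.
\]
Thus every two-dimensional subspace is the range of a linear projection of norm one. By Kakutani's theorem \cite{Kak}, a real Banach space of dimension at least three with this property is a Hilbert space.
\end{proof}

\begin{example}
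(i) Let $X=L^p$ with $1<p<\infty$, and let $\C=\{x\mid\alpha\le x\le\beta\text{ a.e.}\}$ be nonempty. Pointwise truncation is a nonexpansive retraction onto $\C$. So all the rules hold with respect to $\C$ without a correction term.

(ii) Let $X=\R^3$ with the $\ell_4$ norm, so that $Jx=\|x\|^{-2}(x_1^3,x_2^3,x_3^3)$ for $x\ne0$. Let $\C=\{x\mid x_1+x_2+x_3=0\}$, $u_1=(1,-1,0)$ and $u_2=(1,0,-1)$. Then $J^{-1}(Ju_1+Ju_2)$ is a positive multiple of $(2^{1/3},-1,-1)\notin\C$. By Lemma~\ref{lin}(ii), the inclusion $\partial_{\C}(f_1+f_2)(0)\subset\partial_{\C}f_1(0)+\partial_{\C}f_2(0)$ fails for the linear functions $f_i=-\la Ju_i,\cdot\ra$.
\end{example}

\section{Applications to Optimality Conditions}

Consider \eqref{mpec}, where $f:X\to\R\cup\{\infty\}$ is lower semicontinuous and $G:X\rightrightarrows Y$ has a closed graph. Let $\C:=\C_1\cap\C_2$, and let $M:=G^{-1}(0)\cap\C$ be the feasible set. In $X\times Y\times\R$, put
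\[
\Omega_1:=\{(x,y,t)\mid t\ge f(x)\},\qquad\Omega_2:=\gph G\times\R,\qquad\Omega_3:=X\times\{0\}\times\R.
\]
Their reference sets are the products of $\C_1$, $\C_2$ and $\D$, respectively, with $Y\times\R$.

\begin{theorem}\label{opt}
Let $\bar x$ be a local solution of \eqref{mpec} with $f(\bar x)<\infty$, and let $\C_1,\C_2,\D$ satisfy {\rm(H)}. If $\{\Omega_1,\Omega_2,\Omega_3\}$ satisfy MQC at $(\bar x,0,f(\bar x))$, then there is $y^*\in Y^*$ with
\begin{equation}\label{kkt}
0\in\partial_{\C_1}f(\bar x)+D_{\C_2}^*G(\bar x,0)(y^*)+N_{\D}(\bar x,\C).
\end{equation}
The last term is $\{0\}$ if $\C_1=\C_2=\D$. Each of the following conditions implies the required MQC.

$(q_1)$ The function $f$ is Lipschitz on $\C_1$ near $\bar x$, and there is $\mu>0$ with $d(x,M)\le\mu\,d(0,G(x))$ for all $x\in\C_2$ near $\bar x$.

$(q_2)$ The spaces are finite-dimensional, $\C_1=\C_2=\D$, and the relations $x^*\in\partial_{\C}^\infty f(\bar x)$, $-x^*\in D_{\C}^*G(\bar x,0)(y^*)$ force $x^*=0$ and $y^*=0$.
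\end{theorem}

\begin{proof}
Here $A=\{(x,0,t)\mid x\in M,\ t\ge f(x)\}$. By optimality, $(0,0,-1)$ belongs to $\hat N^0_{\C\times Y\times\R}((\bar x,0,f(\bar x)),A)$. Theorem~\ref{main} and Proposition~\ref{basic} give
\[
(0,0,-1)=(x_1^*,0,t^*)+(x_2^*,-y^*,0)+(0,y_3^*,0)+(x_0^*,0,0),
\]
where $(x_1^*,t^*)\in N_{\C_1\times\R}((\bar x,f(\bar x)),\epi f)$, $x_2^*\in D_{\C_2}^*G(\bar x,0)(y^*)$ and $x_0^*\in N_{\D}(\bar x,\C)$. Then $t^*=-1$, and \eqref{kkt} follows.

The same form of the normals shows that $(q_2)$ implies LQC, and hence MQC by Theorem~\ref{fuzzy}(i). Now assume $(q_1)$, and let $\ell$ be the Lipschitz constant. Let $(x,y,t)$ with $x\in\C$ be near $(\bar x,0,f(\bar x))$, and let $\rho$ be slightly larger than the largest of its distances to $A_1,A_2,A_3$. Then $\|y\|<\rho$, and there is $(x_2,y_2)\in\gph G$ with $x_2\in\C_2$ within $\rho$ of $(x,y)$. So there is $x'\in M$ with $\|x'-x_2\|<2\mu\rho$. There is also $(x_1,t_1)\in\epi f$ with $x_1\in\C_1$ within $\rho$ of $(x,t)$. Hence $f(x')\le t+\rho+2\ell(1+\mu)\rho$. The point $(x',0,\max\{t,f(x')\})\in A$ is thus within a fixed multiple of $\rho$ of $(x,y,t)$.
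\end{proof}

\begin{remark}
The condition in \cite[Section~5]{TQY} has $y^*=0$, and this is not valid in general. Take $\C_1=\C_2=\R$, $f(x)=x$ and $G(x)=\{x\}$. The only feasible point is $0$. The hypotheses of \cite{TQY} hold, because $\partial^\infty f(0)=\{0\}$ and $\C$ has no boundary. But $\partial f(0)+D^*G(0,0)(y^*)=\{1+y^*\}$, so $y^*=-1$ is needed. One does get \eqref{kkt} with $y^*=0$ if $\bar x$ minimizes $f$ locally on the larger set $\C\cap\dom G$ and $\{\Omega_1,\Omega_2\}$ satisfy MQC. To see this, omit $\Omega_3$ from the first part of the proof.
\end{remark}

Our last example shows that \eqref{kkt} can reject a point which the classical condition accepts.

\begin{example}
Let $\C_1=\C_2=\D=\R_+\times\R^2$, and put
\[
f(x)=x_3+\min\{x_1-x_2,\ 2x_1-2x_2,\ 2x_1\},\qquad G(x)=\{x_2-x_3\}.
\]
Condition $(q_1)$ holds at $0$. The classical condition $0\in\partial f(0)+D^*G(0,0)(1)+N(0,\C)$ is satisfied, since
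\[
(1,-1,1)+(0,1,-1)+(-1,0,0)=0.
\]
We compute the objects in \eqref{kkt} by Proposition~\ref{basic}(iii). First, $D_{\C}^*G(0,0)(y^*)=\{(0,y^*,-y^*)\}$. Where $x_1>0$, a Fr\'echet subgradient of $f$ is the gradient of one of the three pieces. Where $x_1=0$, the second or the third piece is active, and it determines the last two components of any Fr\'echet subgradient of $f$ restricted to $\C$. Hence
\[
\partial_{\C}f(0)\subset\{(1,-1,1)\}\cup\big(\R\times\{-2,0\}\times\{1\}\big).
\]
Condition \eqref{kkt} would require $y^*=1$ and $(0,-1,1)\in\partial_{\C}f(0)$, so it fails. Thus $0$ is not a local solution. Indeed, $(0,s,s)$ is feasible and $f(0,s,s)=-s$ for $s>0$.
\end{example}

\end{document}
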